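# Rates of asymptotic regularity for iterations of asymptotically nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

AMS Classification: 47H09, 47H10, 47J26, 03F10

**Abstract**

Let $f$ be an asymptotically nonexpansive selfmapping of a convex subset of a uniformly convex normed space, with constants $1+k_n$, $\sum k_n<\infty$, and with a bounded approximate fixed point sequence. For the iteration $x_{n+1}=(1-\alpha_n)x_n+\alpha_nf^n(x_n)$ with steps bounded away from $0$ and $1$, Kohlenbach and Lambov obtained a uniform rate of metastability for $\|x_n-f(x_n)\|\to0$. It has been suspected that there is no computable rate of convergence. We construct an explicit uniform rate of convergence in two cases. In the first, $(k_n)$ is any summable sequence and the modulus of convexity satisfies a weak summability condition, which holds for all moduli of power type and even for $\exp(-\exp(\varepsilon^{-1/2}))$. In the second, the uniformly convex space is arbitrary and $k_n$ decays like a sufficiently high power of $1/n$. The rate is polynomial for moduli of power type, and it controls $\|x_n-f^m(x_n)\|$ for all $m\le n$ at once.

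## 1 Introduction

This paper concerns a question left open by the quantitative analysis of asymptotically nonexpansive mappings in [9]: can one tell in advance from which index on *all* Krasnoselski-Mann iterates are $\varepsilon$-fixed points?

Throughout, $C$ is a nonempty convex subset of a real normed space $(X,\|\cdot\|)$ with modulus of uniform convexity $\eta:(0,2]\to(0,1]$, i.e.

$$\|x\|,\|y\|\le1\ \wedge\ \|x-y\|\ge\varepsilon\ \to\ \Big\|\frac{x+y}2\Big\|\le1-\eta(\varepsilon).$$

Without loss of generality, $\eta$ is nondecreasing and $\eta(\varepsilon)\le\varepsilon$.

**Definition 1.1 ([6])** *Let $(k_n)$ be a null sequence in $[0,\infty)$. We call $f:C\to C$ asymptotically nonexpansive with sequence $(k_n)$ if each iterate $f^n$ is $(1+k_n)$-Lipschitzian.*

The Krasnoselski-Mann iteration for such mappings, due to Schu [12, 13], is

$$x_0:=x\in C,\qquad x_{n+1}:=(1-\alpha_n)x_n+\alpha_nf^n(x_n).\tag{1}$$

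Write $Fix_\varepsilon(x,d,f)$ for the set of $p\in C$ with $\|x-p\|\le d$ and $\|f(p)-p\|\le\varepsilon$. As in [9], we assume that for some integers $K\ge1$, $k\ge2$ and some $d>0$

$$\sum_nk_n\le K,\qquad \forall n\ \Big(\frac1k\le\alpha_n\le1-\frac1k\Big),\qquad\forall\varepsilon>0\ \big(Fix_\varepsilon(x,d,f)\ne\emptyset\big).\tag{2}$$

Under these assumptions Kohlenbach and Lambov [9] proved that $\|x_n-f(x_n)\|\to0$. They also computed, from $K,k,d,\eta,\varepsilon,\varphi$ alone, a bound on $n$ in

$$\forall\varepsilon>0\ \forall\varphi:\mathbb N\to\mathbb N\ \exists n\ \forall m\in[n,n+\varphi(n)]\ \big(\|x_m-f(x_m)\|\le\varepsilon\big).$$

Such a bound is now called a rate of metastability. It gives no rate of convergence, since the residuals need not decrease. Kohlenbach and Leuştean [10, Section 1] remark that a computable rate of convergence does not seem to exist. Their reason is that the proof in [9] applies to a larger class of mappings, for which there is no uniform effective rate.

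We show that for asymptotically nonexpansive mappings there is a uniform rate under either one of the following two conditions.

**Definition 1.2** *Put*

$$\omega(t):=\sup\{\varepsilon\in(0,2]:\eta(\varepsilon)<t\}\quad(t>0),\qquad\Omega(t):=\sum_{m=0}^\infty\omega\big(t^{2^m}\big)\quad(0<t\le\tfrac12).$$

*We call $\eta$ admissible if $\Omega(1/2)<\infty$. With $\beta:=2^{16}k$, we call $(k_n)$ fast if $k_n\le Kn^{-\beta-1}$ for all $n\ge1$.*

The function $\omega$ is nondecreasing, $\omega(t)\ge t$ for $t\le1$, $\omega(\eta(\varepsilon))\le\varepsilon$, and

$$\|x\|,\|y\|\le1\ \wedge\ \Big\|\frac{x+y}2\Big\|>1-t\ \to\ \|x-y\|\le\omega(t).\tag{3}$$

If $\eta$ is admissible, then $\Omega(t)\to0$ as $t\to0$, because $\Omega(2^{-2^j})$ is a tail of a convergent series.

Admissibility is a weak requirement. Suppose that $\eta(\varepsilon)\ge\exp(-\exp(\varepsilon^{-\sigma}))$ for small $\varepsilon$, where $0<\sigma<1$. Then $\omega(2^{-2^m})=O(m^{-1/\sigma})$, so $\eta$ is admissible. This covers every modulus of power type, in particular those of $L_p$, $1<p<\infty$ ([7]).

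**Theorem 1.3** *Assume (2), and assume that $\eta$ is admissible or that $(k_n)$ is fast. Then there is an explicit $\Phi=\Phi(K,k,d,\eta,\varepsilon)$ such that the iteration (1) satisfies*

$$\forall\varepsilon>0\ \forall n\ge\Phi\ \forall m\le n\ \big(\|x_n-f^m(x_n)\|\le\varepsilon\big).$$

The case $m=1$ is a rate of asymptotic regularity. It has the same uniformity as the rate of metastability in [9].

**Corollary 1.4** *Assume (2) and $\eta(\varepsilon)\ge a\varepsilon^q$, where $a>0$ and $q\ge2$. Then for $n\ge1$*

$$\max_{m\le n}\|x_n-f^m(x_n)\|\le c\,d\,n^{-1/(8q(15q+1))},$$

*where $c$ depends only on $K,k,a,q$.*

One case of (2) is not covered: the modulus is not admissible and, at the same time, $(k_n)$ is not fast. We do not know whether a uniform rate exists there.

The proof has three parts.

1. We unfold (1) backwards in both arguments of $\|f^g(x_i)-x_j\|$. This gives a random walk on triples $(i,j,g)$.
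2. This walk may have only a small chance of reaching a small gap $g$. We therefore transport along it a configuration which joins both points to a fixed point. On an interval where the distance from $x_n$ to the fixed point is almost constant, uniform convexity lets us divide by the small probability. Repeating the argument bounds $\|f^g(x_n)-x_n\|$ for all $g\le N$ and most $n\in[N/2,N]$.
3. A martingale estimate shows that the walk started at the index $N$ is likely to reach one of these $n$ in both coordinates simultaneously. This carries the bound over to $x_N$.

For the ordinary Krasnoselski-Mann iteration of a nonexpansive mapping, with $f$ in place of $f^n$, full rates are well known. See [1, 8, 4] and, for error terms, [2, 5]. For (1), the bounds in [9, 10, 11] are rates of metastability and bounds on the first $\varepsilon$-fixed point. Our walk is modelled on the fox-and-hare race by which Cominetti, Soto and Vaisman [4] proved the Baillon-Bruck conjecture. The gap coordinate, which is the source of the difficulty here, is not present in their setting. Lemma 3.1 is a form of the familiar fact that an almost shortest path in a uniformly convex space is almost straight, as used by Bruck [3]. Lemma 3.3 is essentially the classical argument of [12, 13, 9]. From probability theory we need only optional stopping and the maximal inequalities of Doob and Kolmogorov ([14]).

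## 2 A random walk on pairs of iterates

In this section and the next we work in a normalized situation, to which the general case is reduced in Section 4. We assume the first two conditions in (2), that $0\in C$, and that $f(0)=0$. We fix $N$ and points $x_n\in C$, $n\in I:=[N/2,N]$, such that

$$\|x_n\|\le\tfrac12\quad(n\in I),\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_nf^n(x_n)\quad(n,n+1\in I).$$

Indices and exponents of $f$ are always integers. The letter $c$ denotes positive constants which can be computed from $K$ and $k$, and which may change from line to line. We assume that $N$ exceeds a suitable such constant.

Let $L_n$ be the least number $\ge1$ which is a Lipschitz constant of $f^n$. Thus $L_n\le1+k_n\le1+K$. For real $s\ge1$ put $\kappa(s):=Ks^{-\beta-1}$ if $(k_n)$ is fast, and $\kappa(s):=2K/s$ otherwise. In both cases $\kappa(s)\le2K/s$.

**Lemma 2.1** *$L_n\le e^{\kappa(s)}$ whenever $n\ge s\ge1$.*

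**Proof** The fast case is immediate. In general $\sum_{i=0}^n(k_i+k_{n-i})\le2K$, so $k_i+k_{n-i}\le2K/n$ for some $i$. Now use $f^n=f^i\circ f^{n-i}$. •

Let $\xi_\nu,\xi'_\nu$ ($\nu\in\mathbb Z$) be independent $\{0,1\}$-valued random variables with mean $\alpha_\nu$, where $\alpha_\nu:=1/2$ for $\nu<0$.

**Definition 2.2** *A state is a triple $Z=(i,j,g)\in I\times I\times\mathbb Z$, and $g$ is its gap. It represents the pair*

$$\pi(Z):=\big(f^{g^+}(x_i),\,f^{g^-}(x_j)\big),\qquad g^\pm:=\max(\pm g,0).$$

*We write $\operatorname{dist}(Z)$ for the distance between these two points. The walk moves from $(i,j,g)$ to*

$$\begin{cases}(\nu,\ j,\ g+\nu\xi_\nu),\quad\nu:=i-1,&\text{if }g\le0,\\ (i,\ \nu,\ g-\nu\xi'_\nu),\quad\nu:=j-1,&\text{if }g>0.\end{cases}$$

*A move which changes the gap is a jump of length $\nu$ and has weight $L_{\min(|g|,\nu)}$. All other moves have weight $1$.*

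Each move uses a new random variable. The walk will always be stopped before an index leaves $I$. If it starts at $(n,n,g)$, then its gap at the indices $(i,j)$ is

$$g+\sum_{\nu=i}^{n-1}\nu\xi_\nu-\sum_{\nu=j}^{n-1}\nu\xi'_\nu.\tag{4}$$

**Definition 2.3** *For $x,y\in C$, let $\mathcal V(x,y)$ be the set of all $(a_1,a_2,a_3)\in\mathbb R^3$ for which there are $u,v\in C$ with*

$$\|u\|,\|v\|\le a_1,\qquad\|x-u\|,\|y-v\|\le a_2,\qquad\|u-v\|\le a_3.$$

*We write $\mathcal V(Z)$ for $\mathcal V(\pi(Z))$.*

These sets consist of nonnegative vectors and are closed under increasing coordinates. Taking convex combinations of witnesses $u,v$, or applying $f^m$ to them, gives

$$\begin{aligned}(1-\alpha)\mathcal V(x,y)+\alpha\mathcal V(x',y')&\subseteq\mathcal V\big((1-\alpha)(x,y)+\alpha(x',y')\big)\qquad(0\le\alpha\le1),\\ L_m\mathcal V(x,y)&\subseteq\mathcal V\big(f^m(x),f^m(y)\big).\end{aligned}\tag{5}$$

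In particular, each $\mathcal V(x,y)$ is convex.

**Lemma 2.4** *Let the walk $Z_0,Z_1,\dots$ be stopped at a stopping time $\tau$, and let $\Pi$ be the product of the weights of its moves. Then:*

1) *$\operatorname{dist}(Z_0)\le\mathbb E[\Pi\operatorname{dist}(Z_\tau)]$.*

2) *If $V$ is a function of the stopped path with $V\in\mathcal V(Z_\tau)$, then $\mathbb E[\Pi V]\in\mathcal V(Z_0)$.*

**Proof** Let $g\le0$, $\nu=i-1$ and $m=\min(|g|,\nu)$. Expanding $x_i$ by the recursion gives

$$\pi(i,j,g)=(1-\alpha_\nu)\,\pi(\nu,j,g)+\alpha_\nu\,f^m\big(\pi(\nu,j,g+\nu)\big),$$

where $f^m$ acts on both components. For $g>0$, expanding $x_j$ gives the symmetric identity. For a single move, the claims now follow from the convexity of the norm and from (5), respectively. As $\tau$ is bounded, the general case follows by induction on its maximal value, conditioning on the first move. •

**Lemma 2.5** *Start the walk at $(n,n,g)$ and put*

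$$Y_m:=g+\sum_{\nu=m}^{n-1}\nu(\xi_\nu-\xi'_\nu).$$

*Let $m\in I$, $m<n$. Suppose that either $\xi_m=1$ and $0<Y_m\le m$, or $\xi'_m=1$ and $-m<Y_m\le0$. Then the walk, unless stopped earlier, visits $(m,m,Y_m)$.*

**Proof** By (4), the gap at indices $(m,j)$ with $j>m$ is $Y_m+\sum_{\nu=m}^{j-1}\nu\xi'_\nu$. Under either hypothesis this is positive, so the second index moves. The gap at indices $(i,m)$ with $i>m$ is $Y_m-\sum_{\nu=m}^{i-1}\nu\xi_\nu$. Under either hypothesis this is nonpositive, so the first index moves. Hence neither index drops below $m$ before both equal $m$. •

The next lemma reduces the gap by a fixed proportion, with a fixed probability, in a time of order $g^{2/3}$. Put $\theta:=2^{-14}/k=4/\beta$.

**Lemma 2.6** *Let $512k\le g\le N/8$, $T:=k^{1/3}g^{2/3}$ and $N/2+T\le n\le N$. For the walk started at $(n,n,g)$ there is a stopping time $\tau\le2T$ such that:*

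1) *All of $Z_0,\dots,Z_\tau$ have indices in $[n-T,n]$ and gaps of absolute value at least $g/4$.*

2) *With probability at least $1/16$, $Z_\tau$ has the form $(n',n',g')$ with $g/2\le g'\le(1-\theta)g$.*

**Proof** Stop as soon as

- (i) the state has the form in 2), or
- (ii) the next move would take an index below $n-T$, or
- (iii) the gap is positive and lies outside $[g/2,3g/2]$.

Clearly $\tau\le2T$. We have $T\le g/4$, and every jump has length at least $N/2\ge4g$. From a gap $g'\in[g/2,3g/2]$, the next jump therefore leads to a gap $g'-\nu<-g$. The jump after that leads to $g'-\nu+\nu'\ge g/2-T\ge g/4$. This proves 1). It also shows that, until time $\tau$, the gap is positive exactly when both indices have made the same number of jumps.

For 2), put

$$A_s:=\sum_{\nu=n-s}^{n-1}\xi_\nu,\qquad A'_s:=\sum_{\nu=n-s}^{n-1}\xi'_\nu,\qquad W_s:=A_s-A'_s.$$

The increments of $W$ are independent and symmetric, take values in $\{-1,0,1\}$, and have variances in $[1/k,1/2]$. Let $h:=\lfloor(g/(512k))^{1/3}\rfloor\ge1$, so that

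$$64kh^2\le T,\qquad256kh^3\le g/2,\qquad h^3/4\ge\theta g.$$

Let $\sigma_0$ be the first time with $|W|=2h$, and let $\sigma$ be the first later time with $|W|\in\{0,4h\}$. Optional stopping gives $\mathbb P(W_\sigma=0)=1/2$ and $\mathbb E\sigma\le k\,\mathbb EW_\sigma^2=8kh^2$. Hence $\mathbb P(\sigma>64kh^2)\le1/8$. By Kolmogorov's inequality,

$$\mathbb P\Big(\max_{0\le s\le h^2/4}|W_{\sigma_0+s}-W_{\sigma_0}|\ge h\Big)\le\frac18.$$

So with probability at least $1/4$ we have

$$W_\sigma=0,\qquad\sigma\le64kh^2,\qquad h<|W_{\sigma_0+s}|<3h\ \text{ for }0\le s\le h^2/4.$$

On this event the sum of $|W_s|$ over the excursion from $0$ which ends at $\sigma$ is at least $h^3/4$.

The event depends only on $|W|$. Reflecting an excursion does not change the probability of a path, so given $|W|$ the signs of the excursions are independent and fair. With conditional probability at least $1/4$, the last excursion is negative and the earlier ones have a nonpositive total sum. Thus with probability at least $1/16$

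$$\sigma\le T,\qquad W_{\sigma-1}=-1,\qquad W_\sigma=0,\qquad\sum_{s<\sigma}|W_s|\le\frac g2,\qquad\sum_{s<\sigma}W_s\le-\theta g.\tag{6}$$

Assume (6) and put $m:=n-\sigma$. Then $\xi_m=1$, and summation by parts gives

$$Y_m=g+mW_\sigma+\sum_{s<\sigma}W_s\in[g/2,(1-\theta)g].$$

By Lemma 2.5 the walk visits $(m,m,Y_m)$ unless it is stopped earlier. Rule (ii) cannot apply before this visit. If both indices have made $l$ jumps before the visit, then by (4) the gap is

$$g+\sum_{s<\sigma}\big(\min(l,A_s)-\min(l,A'_s)\big).$$

This differs from $g$ by at most $\sum_{s<\sigma}|W_s|\le g/2$, so (iii) cannot apply either. Hence the walk is stopped by (i). •

## 3 Some lemmata on quiet intervals

Uniform convexity enters only through (3), in the following lemma.

**Lemma 3.1** *Let $0<\lambda\le1/2$, $r\ge0$, $\varepsilon>0$ and $r+\varepsilon\le1$. If*

$$\|u\|\le\lambda(r+\varepsilon),\qquad\|x-u\|\le(1-\lambda)r+\lambda\varepsilon,\qquad\|x\|\ge r-\lambda\varepsilon,$$

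*then $\|x-u/\lambda\|\le\omega(3\varepsilon)$.*

**Proof** Put $y:=u/\lambda$ and $z:=(x-u)/(1-\lambda)$. Then $\|y\|,\|z\|\le r+\varepsilon$ and $(1-2\lambda)\|z\|\le(1-2\lambda)r+\lambda\varepsilon$. From

$$x=2\lambda\,\frac{y+z}2+(1-2\lambda)z$$

we get $\|(y+z)/2\|\ge r-\varepsilon$. Translate $y$ and $z$ by a vector of length $1-r-\varepsilon$ in the direction of $y+z$ (in any direction if $y+z=0$). The translates lie in the unit ball, and their midpoint has norm at least $1-2\varepsilon$. By (3), $\|x-y\|\le\|z-y\|\le\omega(3\varepsilon)$. •

**Definition 3.2** *Put $\rho:=N^{-1/7}$ and $\ell(g):=\beta kg^{2/3}$. An interval $[a,b]$ with $a,b\in I$ is quiet if*

$$r-\rho\le\|x_n\|\le r\quad\text{for all }n\in[a,b],\qquad\text{where }r:=\max_{n\in[a,b]}\|x_n\|.$$

*For such an interval and real $M\ge1$, put (with $\max\emptyset:=0$)*

$$D(M):=\max\big\{\|f^g(x_n)-x_n\|:\ 1\le g\le M,\ a+\ell(g)\le n<b\big\}.$$

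We fix a quiet interval for the rest of this section. Note that $D(M)\le1+K$ for all $M$.

**Lemma 3.3** *$D(M)\le cM\,\omega(N^{-1/8})$.*

**Proof** Let $a\le\nu<b$. By Lemma 2.1, $\|f^\nu(x_\nu)\|\le r+\rho$. Apply Lemma 3.1 with $x:=x_{\nu+1}$, $\lambda:=\min(\alpha_\nu,1-\alpha_\nu)$ and $\varepsilon:=k\rho$. For $u$ take a summand of $(1-\alpha_\nu)x_\nu+\alpha_\nu f^\nu(x_\nu)$ whose coefficient is $\lambda$. This gives

$$\|x_{\nu+1}-x_\nu\|\le\|f^\nu(x_\nu)-x_\nu\|\le2\omega(3k\rho)\le2\omega(N^{-1/8}).$$

Hence, for $a+2\le n\le b$ and $\nu\in\{n-1,n-2\}$,

$$\|f^\nu(x_n)-x_n\|\le(2+K)\|x_n-x_\nu\|+\|f^\nu(x_\nu)-x_\nu\|\le c\,\omega(N^{-1/8}).$$

The claim now follows from

$$\|f(x_n)-x_n\|\le(1+K)\|x_n-f^{n-2}(x_n)\|+\|f^{n-1}(x_n)-x_n\|$$

and $\|f^g(x_n)-x_n\|\le g(1+K)\|f(x_n)-x_n\|$. •

The next lemma is the central step. It enlarges the range of exponents by a polynomial factor at only a small additive cost.

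**Lemma 3.4** *There is a constant $c_0$, computable from $K,k$, with the following property. Let $c_0\le M\le M^*\le N/8$. Assume that $(M^*/M)^\beta\le M^{1/14}$, or that $(k_n)$ is fast and $(M^*/M)^\beta\le N^{1/14}$. Then*

$$D(M^*)\le D(M)+3\,\omega(M^{-1/15}).$$

**Proof** For real $g\in[M/2,M^*]$ define

$$\lambda(g):=\begin{cases}1&\text{if }g\le M,\\ \frac1{16}(M/g)^\beta&\text{if }g>M.\end{cases}$$

Since $(1-\theta)^{-\beta}\ge e^4>16$,

$$\lambda(g')\ge16\lambda(g)\qquad\text{if }g>M\text{ and }M/2\le g'\le(1-\theta)g.\tag{7}$$

Moreover,

$$g^{2/3}\kappa(g/4)\le c\,g^{-1/6}\lambda(g),\qquad\rho\le16M^{-1/14}\lambda(g).\tag{8}$$

For the first inequality, use $1/\lambda(g)\le16g^\beta$ if $(k_n)$ is fast, and $1/\lambda(g)\le16g^{1/14}$ otherwise. The second follows from $1/\lambda(g)\le16N^{1/14}$.

Put $\delta:=D(M)$ and

$$\varepsilon(g):=A\big(2M^{-1/6}-g^{-1/6}\big),\qquad Q(g):=\big(r+\varepsilon(g),\ -r+\varepsilon(g),\ \delta+\varepsilon(g)\big).$$

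The constant $A$ will be fixed below in terms of $K,k$. After that, $c_0\ge512k$ is taken so large that $2AM^{-1/6}\le\frac13M^{-1/15}$. Thus $\varepsilon(g)$ is increasing and

$$\tfrac12AM^{-1/6}\le\varepsilon(g)\le\tfrac13M^{-1/15}\le1.$$

*Claim.* For integers $g\in[M/2,M^*]$ and $a+\ell(g)\le n<b$,

$$(0,r,0)+\lambda(g)Q(g)\in\mathcal V(n,n,g).\tag{9}$$

We use induction on $g$. For $g\le M$, take $u:=f^g(x_n)$ and $v:=x_n$. Then $\|u-v\|\le\delta$. By Lemma 2.1 also $\|u\|,\|v\|\le r+c/M$, which is at most $r+\varepsilon(g)$ if $A$ is large enough.

Let $g>M$ and $T:=k^{1/3}g^{2/3}$. We have

$$\ell(g)-\ell((1-\theta)g)\ge\tfrac23\theta\beta kg^{2/3}\ge T.$$

So Lemma 2.6 applies, and the stopped walk keeps its indices in $[a+\ell((1-\theta)g),b)$. Let $E$ be the event in Lemma 2.6.2, and put $\Lambda:=e^{\kappa(g/4)}$.

By Lemmas 2.1 and 2.6.1, $\Pi\le\Lambda^{2T}$ and both points of $\pi(Z_\tau)$ have norm at most $\Lambda r$. Taking $u=v=0$, we always have

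$$\Lambda\,(0,r,0)\in\mathcal V(Z_\tau).$$

On $E$, where $Z_\tau=(n',n',g')$, the induction hypothesis gives in addition

$$\Lambda\big[(0,r,0)+\lambda(g')Q((1-\theta)g)\big]\in\mathcal V(Z_\tau).$$

On $E$ we form the convex combination of these two vectors in which the second has the weight $\lambda(g)/(\mathbb P(E)\lambda(g'))$. This weight is at most $1$ by (7). We conclude that, on and off $E$,

$$V:=\Lambda\Big[(0,r,0)+\frac{\mathbf 1_E}{\mathbb P(E)}\,\lambda(g)\,Q((1-\theta)g)\Big]\in\mathcal V(Z_\tau).$$

Since $V$ is nonnegative, Lemma 2.4.2 yields

$$\Lambda^{2T+1}\big[(0,r,0)+\lambda(g)Q((1-\theta)g)\big]\in\mathcal V(n,n,g).$$

The coordinates of the vector in brackets are at most $K+2$. By (8), the factor $\Lambda^{2T+1}$ therefore increases each of them by at most $c_1g^{-1/6}\lambda(g)$, where $c_1$ does not depend on $A$. On the other hand,

$$\varepsilon(g)-\varepsilon((1-\theta)g)\ge\tfrac16A\theta g^{-1/6}.$$

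Hence (9) holds if $A\ge6c_1/\theta$. This proves the claim.

Now let $M<g\le M^*$ and $a+\ell(g)\le n<b$. Put $\lambda:=\lambda(g)\le1/16$ and $\varepsilon:=\frac13M^{-1/15}$. Since the interval is quiet,

$$\alpha_n\|f^n(x_n)\|\ge\|x_{n+1}\|-(1-\alpha_n)r\ge\alpha_nr-\rho.$$

Also $\|f^n(x_n)\|\le e^{\kappa(N/4)}\|f^g(x_n)\|$, because $n-g\ge N/4$. Together with (8), and after enlarging $c_0$, this gives

$$\|f^g(x_n)\|,\ \|x_n\|\ \ge\ r-c\rho\ \ge\ r-\lambda\varepsilon.$$

Let $u,v$ witness (9). Lemma 3.1 applies to $f^g(x_n),u$ and to $x_n,v$. Therefore

$$\|f^g(x_n)-x_n\|\le\frac{\|u-v\|}\lambda+2\omega(3\varepsilon)\le\delta+\varepsilon+2\omega(3\varepsilon)\le\delta+3\omega(M^{-1/15}).\quad\bullet$$

**Lemma 3.5** *Let $0<t\le1/2$ and $\Delta:=\Omega(t)+t^{-15}\omega(N^{-1/8})$. Then*

$$\|f^g(x_n)-x_n\|\le c\Delta\qquad\text{for }0\le g\le N\text{ and }a+\ell(N)\le n<b.$$

*If $(k_n)$ is fast, $\Omega(t)$ may be replaced by $\omega(t)$ in $\Delta$.*

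**Proof** Every $g\le N$ is a sum of at most nine integers in $[0,N/8]$, and

$$\|f^{g+g'}(y)-y\|\le\|f^g(y)-y\|+(1+K)\|f^{g'}(y)-y\|.$$

So it suffices to show that $D(N/8)\le c\Delta$. Put $M_0:=t^{-15}$. If $M_0<c_0$, then $\Delta\ge t>c_0^{-1/15}$ and the claim is trivial. If $M_0\ge N/8$, it follows from Lemma 3.3.

Otherwise bound $D(M_0)$ by Lemma 3.3, and apply Lemma 3.4 along the sequence

$$M_{j+1}:=\min\big(M_j^{1+1/(14\beta)},\,N/8\big)$$

until it reaches $N/8$. Before that happens, $M_j\ge M_0^{2^m}$ for $j\ge14\beta m$. Hence

$$D(N/8)\le D(M_0)+42\beta\,\Omega(t).$$

If $(k_n)$ is fast, use $M_{j+1}:=\min(M_jN^{1/(14\beta)},N/8)$ instead. Then there are at most $14\beta$ steps, and each costs at most $3\omega(t)$. •

## 4 Main results

We return to the general setting. As in [9], we allow error terms:

$$x_0:=x\in C,\qquad x_{n+1}:=(1-\alpha_n-\gamma_n)x_n+\alpha_nf^n(x_n)+\gamma_nu_n,\tag{10}$$

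where $0\le\gamma_n\le1-\alpha_n$, $u_n\in C$ and $\|u_n-x\|\le d$. The iteration (1) is the case $\gamma_n=0$.

**Theorem 4.1** *There is a constant $c_*$, computable from $K$ and $k$, with the following property. Let $f:C\to C$ be asymptotically nonexpansive with sequence $(k_n)$, assume (2), and let $(x_n)$ be given by (10). Then for all $N\ge1$ and $t\in(0,1/2]$*

$$\max_{m\le N}\|x_N-f^m(x_N)\|\le c_*d\Big(\Omega(t)+t^{-15}\omega(N^{-1/8})+N^{-1/100}+\sum_{N/2\le n<N}\gamma_n\Big).\tag{11}$$

*The right side is finite when $\eta$ is admissible. If $(k_n)$ is fast, then (11) holds for every $\eta$ with $\omega(t)$ in place of $\Omega(t)$.*

**Proof** *Step 1: normalization.* Choose $p_j\in Fix_{1/j}(x,d,f)$. Pass to an ultrapower of $X$ along a free ultrafilter, and replace $C$ by the convex set of classes of bounded sequences from $C$. The Lipschitz mapping $f$ extends coordinatewise, with the same sequence $(k_n)$. Property (3) persists, since vectors in the unit ball have representatives in the unit ball and the midpoint inequality in (3) is strict. The class of $(p_j)$ is a fixed point within distance $d$ of $x$. After a translation we may thus assume $f(0)=0$ and $\|x\|\le d$.

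From $\|x_{n+1}\|\le(1+k_n)\max(\|x_n\|,2d)$ we get $\|x_n\|\le2de^K$. In particular (11) is trivial for $N\le c$, so let $N$ be large.

Let $(y_n)_{n\in I}$ agree with $(x_n)$ at $n=\lceil N/2\rceil$ and follow the recursion without error terms from there on. Then $\|y_n\|\le2de^{2K}$ and

$$\|x_{n+1}-y_{n+1}\|\le(1+k_n)\|x_n-y_n\|+\gamma_n\|u_n-x_n\|.$$

Replacing $x_N$ by $y_N$ therefore changes the left side of (11) by at most $cd\sum_{N/2\le n<N}\gamma_n$. We rescale by the factor $1/(4de^{2K})$ and write $x_n$ for $y_n$. This is the situation of Sections 2 and 3. With $\Delta$ as in Lemma 3.5, it remains to show that

$$\max_{m\le N}\|x_N-f^m(x_N)\|\le c\,(\Delta+N^{-1/100}).\tag{12}$$

*Step 2: good indices.* Put $\ell:=\lceil\ell(N)\rceil$ and $H:=\lceil N^{99/100}\rceil$. As $N$ is large, $H+2\ell\le N/2$. Consider the blocks

$$[N-(j+1)\ell,\ N-j\ell),\qquad0\le j<H/\ell.$$

Call such a block, and each index in it, *good* if $[N-(j+2)\ell,N-j\ell]$ is quiet. Otherwise call the block *bad*. By Lemma 3.5,

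$$\operatorname{dist}(n,n,g')\le c\Delta\qquad\text{if }n\text{ is good and }|g'|\le N.\tag{13}$$

Since $\|x_{n+1}\|\le\|x_n\|+k_n/2$, the total variation of $(\|x_n\|)_{n\in I}$ is at most $K+1/2$. Each increment belongs to at most two of the intervals being tested. So there are at most $(2K+1)N^{1/7}$ bad blocks.

*Step 3: reaching a good index.* Let $1\le g\le2N$, start the walk at $(N,N,g)$, and let $Y_m$ be as in Lemma 2.5. Say that $Y$ *crosses at $m$* if exactly one of $Y_{m+1},Y_m$ is positive. In that case the hypothesis of Lemma 2.5 holds. Let $F_g$ be the event that $Y$ crosses at no good $m\in[N-H,N)$. We show that

$$\mathbb P(F_g)\le cN^{-1/100}.\tag{14}$$

Let $(U_s)_{0\le s\le H}$ be the martingale $Y_{N-s}/N$, stopped at the first crossing at a good index. We have $|U_0|\le2$ and $|U_{s+1}-U_s|\le1$. Put $\chi_s:=1$ if $U_s>0$, and $\chi_s:=-1$ otherwise. Then

$$|U_{s+1}|-|U_s|\le\chi_s(U_{s+1}-U_s)+2\cdot\mathbf 1_{\{\chi_{s+1}\ne\chi_s\}}.$$

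The first term on the right has mean zero. Among the steps at good indices, the second term is nonzero at most once. All these steps together therefore increase $\mathbb E|U_s|$ by at most $2$. By the orthogonality of martingale increments, each bad block increases it by at most $\sqrt\ell$. Thus

$$\mathbb E|U_H|\le4+(2K+1)N^{1/7}\sqrt\ell\le cN^{10/21}.$$

With $z:=N^{49/100}$, Doob's inequality gives

$$\mathbb P\big(\max_s|U_s|\ge z\big)\le cN^{10/21}/z\le cN^{-1/100}.$$

Now stop $U$ also when $|U_s|\ge z$. Each step made before stopping has conditional variance at least $1/(4k)$. So the expected number of steps made is at most $4k(z+1)^2$. On the event $F_g\cap\{\max_s|U_s|<z\}$ all $H$ steps are made. Its probability is therefore at most $4k(z+1)^2/H\le cN^{-1/100}$. This proves (14).

*Step 4: the weights.* Put

$$P:=\Big\{\sum_{\nu=i}^{N-1}\nu\xi_\nu:\ N-H\le i\le N\Big\},$$

and define $P'$ in the same way from $\xi'$. Each of these sets has at most $H+1$ elements, and distinct elements of either set differ by at least $N/2$.

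As long as the indices stay in $[N-H,N]$, (4) shows that the gap before a jump is $g+p-p'$ with $(p,p')\in P\times P'$. Different jumps have different pairs $(p,p')$. A jump of length $\nu$ has weight at most $\exp(k_\nu+k_{|g+p-p'|})$, and each length occurs at most twice. The product of the weights is therefore at most $\exp(2K+S_g)$, where

$$S_g:=\sum_{p\in P,\ p'\in P'}k_{|g+p-p'|}.$$

For fixed $p'$ and $m\in\mathbb Z$, at most four pairs $(g,p)\in[1,2N]\times P$ satisfy $g+p-p'=m$. Hence $\sum_{g=1}^{2N}S_g\le8K(H+1)$, and

$$\frac1N\sum_{g=1}^{2N}\mathbb P(S_g>1)\le cN^{-1/100}.\tag{15}$$

*Step 5: conclusion.* Stop the walk as soon as

- it is in a state covered by (13), or
- its next move would take an index below $N-H$, or
- the product of the weights exceeds $e^{2K+1}$.

Then $\Pi\le(1+K)e^{2K+1}$ and $\operatorname{dist}(Z_\tau)\le1+K$ always hold. Outside $F_g\cup\{S_g>1\}$, Lemma 2.5 and Step 4 show that $Z_\tau$ is covered by (13). By Lemma 2.4.1,

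$$\|f^g(x_N)-x_N\|\le c\big(\Delta+\mathbb P(F_g)+\mathbb P(S_g>1)\big).$$

Together with (14) and (15) this gives

$$\frac1N\sum_{g=1}^{2N}\|f^g(x_N)-x_N\|\le c\,(\Delta+N^{-1/100}).$$

Finally, for $0\le m\le N$,

$$\|x_N-f^m(x_N)\|\le\|x_N-f^{m+g}(x_N)\|+(1+K)\|f^g(x_N)-x_N\|.$$

Averaging over $g=1,\dots,N$ yields (12). •

**Corollary 4.2** *Put $\delta:=\min\big(\varepsilon/(3c_*d),\,1/2\big)$. If $(k_n)$ is fast, let $t:=\eta(\delta)$. If instead $\eta$ is admissible, choose $t\in(0,1/2]$ with $\Omega(t)\le\delta$. Then Theorem 1.3 holds with*

$$\Phi:=\Big\lceil\max\big\{\delta^{-100},\ \eta(\delta t^{15})^{-8}\big\}\Big\rceil.$$

**Proof** Recall that $\omega(\eta(s))\le s$. For $N\ge\Phi$, each of the first three terms in the bracket in (11) is therefore at most $\delta$. The fourth term vanishes for the iteration (1). •

In the fast case, a rate can thus be computed from $K,k,d,\eta,\varepsilon$. In the admissible case one also needs a rate for $\Omega(t)\to0$, which is explicit for the moduli mentioned in the introduction.

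**Proof of Corollary 1.4** Here $\omega(t)\le(t/a)^{1/q}$, and so $\Omega(t)\le c't^{1/q}$ on $(0,1/2]$ with $c'=c'(a,q)$. Take $t:=\frac12N^{-1/(8(15q+1))}$ in (11), and note that $8q(15q+1)\ge100$. •

**Corollary 4.3** *Let $C$ be bounded with diameter at most $d$. Then Theorems 1.3 and 4.1 and Corollary 1.4 hold for every $x\in C$ without the last assumption in (2).*

**Proof** By [9, Lemma 3.7], an asymptotically nonexpansive selfmapping of a nonempty bounded convex subset of a uniformly convex space has $\varepsilon$-fixed points for every $\varepsilon>0$. •

**Remark 4.4** *Let $\eta$ be admissible or $(k_n)$ fast. By (11), any rate for $\sum_{N/2\le n<N}\gamma_n\to0$ yields a rate of asymptotic regularity for (10). The errors need not be summable, since $\gamma_n=o(1/n)$ suffices. On the other hand, a bound on $\sum\gamma_n$ alone cannot yield a rate. Take $C=[0,1]$, $f=0$, $x=0$, $u_n=1$ and $\alpha_n=1/2$, with $\gamma_{N-1}=1/2$ and all other $\gamma_n=0$. Then $|x_N-f(x_N)|=1/2$, and $N$ is arbitrary.*

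**Concluding remarks:**

1) Admissibility is needed only to add up the costs of the successive applications of Lemma 3.4. In general there are $O(\log\log N)$ of them, while for fast $(k_n)$ their number is bounded. Whether Theorem 1.3 holds under (2) alone remains open.

2) We have made no attempt to optimize the exponents in (11) or the value of $\beta$.

3) The end of the proof of Lemma 3.4 uses the identity $\|u/\lambda-v/\lambda\|=\|u-v\|/\lambda$. For this reason the argument does not carry over as it stands to the uniformly convex hyperbolic spaces of [10].
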